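\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dt}{\Delta t}
\newcommand{\ep}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Sharp Oversmoothing Threshold for\\ Graph-Coupled Oscillator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when graph-coupled oscillator networks (GraphCON) prevent oversmoothing at initialization. Consider ReLU activations, graph convolutions, and Gaussian weights scaled to give pre-activations of unit variance. Let $\alpha$ be the damping, $\gamma$ the frequency parameter and $\Dt$ the time-step, with $\alpha\Dt+\gamma\Dt^2\le2$, and let $\lambda$ be the second largest eigenvalue modulus of the graph. We prove that the Dirichlet energy persists if
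\[
1-\lambda^2<\frac2\pi\Big(\frac1{2-\alpha\Dt}-\frac{\alpha}{\gamma\Dt}\Big),
\]
and that it decays exponentially if the inequality is reversed. Both statements hold almost surely for the nonlinear network, at any sufficiently large fixed width and infinite depth. Hence GraphCON can be tuned to prevent oversmoothing on exactly those graphs with $\lambda>\sqrt{1-1/\pi}$, and it oversmooths on every graph when the time-step is small. The mechanism is that oscillation cancels the mean of the activation. Finally, every choice of hyperparameters that prevents oversmoothing on some graph makes gradients explode exponentially on all graphs, already for constant inputs.
\end{abstract}

\section{Introduction}
In many graph neural networks (GNNs), the features of different nodes approach each other exponentially fast as layers are added \cite{oono,cai,wu}. This is known as oversmoothing. Rusch et al.\ \cite{graphcon} proposed to counter it by letting each layer drive a damped oscillator at every node. Their architecture, GraphCON, performs well at large depth and has been followed by other oscillatory GNNs \cite{kuramoto,stuart}. They argued that it mitigates both oversmoothing and exploding gradients.

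Their argument on oversmoothing is that constant steady states of the underlying ODE are not exponentially stable \cite[Propositions 3.3 and 3.4]{graphcon}. This does not decide the question. With a fixed averaging matrix $P$, their ODE near a positive constant state is $X''+\alpha X'+(I-P)X=0$, and all its non-constant modes decay exponentially when $\alpha>0$. A single constant state fails to attract its neighbors only because the constant states form a continuum. Nevertheless, in their experiment with random weights the Dirichlet energy persists even with damping \cite[Fig.~2]{graphcon}. We ask on which graphs oscillators prevent oversmoothing, for which hyperparameters, and at what cost.

\paragraph{Main Contributions.} For ReLU GraphCON with graph convolutions and Gaussian weights, we prove the following.
\begin{itemize}
\item Oversmoothing has a sharp threshold, given in closed form (Theorem \ref{thm:main}). The width is fixed and finite, the depth is infinite, and the input need not be close to a constant.
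\item The threshold extends to other linear recursions wrapped around a GCN layer (Proposition \ref{prop:wrap}). A recursion whose impulse response keeps one sign always oversmooths, so oscillation is necessary.
\item GraphCON can protect exactly the graphs with $\lambda>\sqrt{1-1/\pi}\approx0.8256$. It protects no graph when its time-step is small (Corollary \ref{cor}).
\item For each choice of hyperparameters, GraphCON either oversmooths on every graph, or has exponentially exploding gradients at constant inputs on every graph (Proposition \ref{prop:grad}).
\end{itemize}

\section{GraphCON with random weights}
Fix a connected undirected graph with $v\ge2$ nodes. Let $\hat A$ be its adjacency matrix with self-loops added, $\hat D$ the corresponding degree matrix, and $P=\hat D^{-1}\hat A$. The matrix $P$ is self-adjoint for the probability weights $p_i\propto\hat D_{ii}$. Let $f_1\equiv1,f_2,\dots,f_v$ be an orthonormal eigenbasis with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_v$, and put $\lambda=\max_{j\ge2}|\lambda_j|<1$.

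For row vectors in $\R^m$ we use $\langle x,y\rangle=m^{-1}\sum_lx_ly_l$ and its norm $|x|$. The index $l$ is called a channel. For $X\in\R^{v\times m}$ with rows $X_i$, set
\[
\|X\|^2=\sum_ip_i|X_i|^2,\qquad\bar X=\sum_ip_iX_i,\qquad\tilde X_i=X_i-\bar X,\qquad\cE(X)=\frac1v\sum_i\sum_{j\sim i}|X_i-X_j|^2 .
\]
The Dirichlet energy $\cE(X)$ is comparable to $\|\tilde X\|^2$, with constants depending only on the graph. As in \cite[Definition 3.2]{graphcon}, \emph{oversmoothing} means that $\cE(X^n)$ decays exponentially in the layer $n$. With $\sigma(x)=\max(x,0)$, GraphCON-GCN maps an input $(X^0,Y^0)$ to
\begin{equation}\label{eq:gc}
\begin{aligned}
Y^{n+1}&=Y^n+\Dt\,\big[\sigma(PX^nW^n)-\gamma X^n-\alpha Y^n\big],\\
X^{n+1}&=X^n+\Dt\,Y^{n+1}.
\end{aligned}
\end{equation}
The symmetric normalization $\hat D^{-1/2}\hat A\hat D^{-1/2}$ of \cite{gcn} reduces to \eqref{eq:gc} under $X\mapsto\hat D^{-1/2}X$, so it is covered with the degree-normalized energy. We assume throughout that
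\begin{equation}\label{eq:ab}
a:=\alpha\Dt>0,\qquad b:=\gamma\Dt^2>0,\qquad a+b\le2,\qquad(a,b)\ne(1,1).
\end{equation}
The excluded point is the plain GCN, which has no oscillator.

\paragraph{Choice of the weights.}
ReLU is homogeneous, so the scale of the weights alone can make $\cE(X^n)$ vanish or blow up \cite{roth}. To remove this effect we follow the idea of layer-sequential unit-variance initialization \cite{lsuv}. Let $\Gamma^0,\Gamma^1,\dots$ be independent $m\times m$ matrices with independent standard Gaussian entries, and set
\begin{equation}\label{eq:w}
W^n=\frac{\Gamma^n}{\sqrt m\,N_n},\qquad N_n=\|PX^n\|,
\end{equation}
with $W^n=0$ if $N_n=0$. Thus one scalar per layer is calibrated on the input. Nothing is centered and no layer is added to \eqref{eq:gc}. Weights of fixed variance are considered in Proposition \ref{prop:iid}.

\paragraph{GraphCON as a linear wrapper.}
A \emph{wrapper} is a recursion
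\begin{equation}\label{eq:wrap}
X^{n+1}=\sum_{j=1}^d\phi_jX^{n+1-j}+U^n,\qquad U^n=\sigma(PX^nW^n),
\end{equation}
where $d\ge1$, $\phi_d\ne0$, and $1-\sum_j\phi_j\zeta^j$ has no zero in $|\zeta|\le1$. Its state is $Z^n=(X^n,\dots,X^{n-d+1})$ and its input is $Z^0$. Put $X^{-1}=X^0-\Dt\,Y^0$ and divide all features by $\Dt^2$. Then \eqref{eq:gc} with \eqref{eq:w} becomes the wrapper with $\phi_1=2-a-b$ and $\phi_2=a-1$, where $d=1$ if $a=1$.

The impulse response $g_1=1,g_2,\dots$ of a wrapper is defined by
\[
\hat g(\zeta)=\sum_{k\ge1}g_k\zeta^k=\frac{\zeta}{1-\sum_j\phi_j\zeta^j}.
\]
Let $\mu=1/\sqrt{2\pi}$ and $\vs=\frac12-\mu^2$ be the mean and variance of $\sigma$ under the standard Gaussian. We will use
\begin{equation}\label{eq:kappa}
G=\sum_kg_k,\quad S=\sum_kg_k^2,\quad q=\mu^2G^2+\vs S,\quad\kappa=1-\frac{2q}S=\frac1\pi\Big(1-\frac{G^2}S\Big),
\end{equation}
and the sequence $h_k=(\mu^2Gg_k+\vs g_k^2)/q$, which sums to one. Write $\hat h(\zeta)=\sum_kh_k\zeta^k$.

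\section{Properties of random GraphCON}\label{sec:3}
The first two paragraphs are informal. They explain where the threshold comes from.

\paragraph{Synchronized case.}
If all nodes carry the same features, then at large depth $X_i^n\approx\sum_kg_k\sigma(B^{n-k})$ with independent standard Gaussian vectors $B^n$. The means add up coherently and the fluctuations add up in square. Hence $N_n^2\approx q$.

\paragraph{Linearized case.}
Perturb this trajectory along $f_j$. Let $z_n$ be the size of the part of the perturbation orthogonal to $\bar X^n$. Half of the channels transmit it, so
\[
z_n^2\approx\frac{\lambda_j^2}{2q}\sum_kg_k^2z_{n-k}^2 .
\]
It grows if $\lambda_j^2S>2q$, that is, if $1-\lambda_j^2<\kappa$. When $g$ oscillates, the means of successive activations partly cancel. This lowers $q$ and leaves the transmission of perturbations unchanged. The part parallel to $\bar X^n$ obeys a separate recursion $\tau_n\approx\lambda_j\sum_kh_k\tau_{n-k}$, which is stable if
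\begin{equation}\label{eq:A}
\lambda_j\hat h(\zeta)\ne1\qquad\text{for all }|\zeta|\le1\text{ and }j\ge2 .
\end{equation}

\paragraph{General nonlinear case.}
At fixed width, the network departs from these approximations infinitely often. An unstable mode may also be far smaller than the nonlinear terms that the other modes feed into it. The threshold survives both difficulties. Call an input \emph{generic} if one of its feature matrices has a nonzero component along some $f_j$, $j\geq 2$, with $|\lambda_j|=\lambda$. This holds for almost every $X^0$, whatever $Y^0$ is.

\begin{theorem}\label{thm:main}
For GraphCON \eqref{eq:gc}--\eqref{eq:w},
\begin{equation}\label{eq:main}
\kappa=\frac2\pi\Big(\frac1{2-\alpha\Dt}-\frac\alpha{\gamma\Dt}\Big).
\end{equation}
There are $c>0$ and $m_0$, depending only on the graph and on $\alpha,\gamma,\Dt$, such that the following holds at every width $m\ge m_0$.
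\begin{itemize}
\item[(i)] If $1-\lambda^2<\kappa$, there is no oversmoothing. For every generic input, almost surely $\cE(X^n)\ge c$ on a set of layers of lower density at least $c$.
\item[(ii)] If $1-\lambda^2>\kappa$, there is oversmoothing. For every input, almost surely
\[
\limsup_{n\to\infty}\frac1n\log\cE(X^n)\le-c .
\]
\end{itemize}
\end{theorem}

In {\bf SM} \ref{sm:thm} we deduce this from the next statement, which is proved in {\bf SM} \ref{sm:i} and \ref{sm:ii}.

\begin{proposition}\label{prop:wrap}
For every wrapper with weights \eqref{eq:w}, conclusion (i) holds with $\kappa$ given by \eqref{eq:kappa}. So does conclusion (ii), provided \eqref{eq:A} holds.
\end{proposition}

The rate in (ii) does not depend on the width. For a general input we do not bound the depth at which the decay begins. For inputs in a width-independent neighborhood of the constants, it begins at once with high probability (Proposition \ref{prop:loc}).

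\paragraph{Which graphs can be protected.}
The following consequences are proved in {\bf SM} \ref{sm:thm}. Each is understood at sufficiently large width.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(a)] Some choice of $\alpha,\gamma,\Dt$ satisfying \eqref{eq:ab} prevents oversmoothing if and only if $\lambda>\sqrt{1-1/\pi}$.
\item[(b)] If $\gamma\Dt\le\alpha(2-\alpha\Dt)$, GraphCON oversmooths on every graph. This includes all $\Dt<\min(\alpha/\gamma,1/\alpha)$.
\item[(c)] A wrapper with $g_k\ge0$ for all $k$ oversmooths on every graph.
\end{itemize}
\end{corollary}

By (b), the protection is lost whenever $\alpha,\gamma$ are fixed and the time-step is refined.

\paragraph{On exploding gradients.}
The gradient bound of \cite{graphcon} is derived under the restriction $\Dt<\min(\alpha/\gamma,1/\alpha)$ (see Proposition C.3 there), which lies inside the oversmoothing region of (b). Outside that region gradients do explode. Let $J_n=\partial(X^n,Y^n)/\partial(X^0,Y^0)$, with the weights held fixed and $\sigma'(0)=0$. The next result is proved in {\bf SM} \ref{sm:grad}.

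\begin{proposition}\label{prop:grad}
Let $\gamma\Dt>\alpha(2-\alpha\Dt)$, that is, $\kappa>0$. For every graph there are $c>0$ and $m_0$ such that, for $m\ge m_0$,
\[
\liminf_{n\to\infty}\frac1n\log\|J_n\|_{\rm op}\ge c\quad\text{almost surely}
\]
at every nonzero input that is constant across nodes. If $1-\lambda^2>\kappa$, the same holds at every input with $(PX^0,PY^0)\ne0$.
\end{proposition}

In the range $0<\kappa<1-\lambda^2$, the network therefore oversmooths and has exploding gradients along the same trajectory.

\paragraph{Weights of fixed variance.}
The calibration \eqref{eq:w} is not what prevents oversmoothing. In {\bf SM} \ref{sm:iid} we prove the positive half of the theorem for independent, identically distributed weights, in a range of dampings and in scale-invariant form.

\begin{proposition}\label{prop:iid}
Let $\gamma=\Dt=1$, $\frac23\le\alpha<1$ and $W^n=\Gamma^n/\sqrt{mq}$. Suppose that $1-\lambda^2<\kappa=\frac{2(1-\alpha)^2}{\pi(2-\alpha)}$. There are $c>0$ and $m_0$ such that, for $m\ge m_0$ and every generic input, almost surely $\cE(X^n)\ge c\|X^n\|^2>0$ on a set of layers of lower density at least $c$.
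\end{proposition}

\section{Related Work}
Oversmoothing was proved under norm conditions on the weights in \cite{oono,cai,wu}. It can provably be prevented by re-injecting the input or by batch normalization \cite{schol}, by adding noise \cite{noise}, or by scaling residual branches down with the total depth \cite{dezoort}. Chen et al.\ \cite{chen} obtain almost sure rates at finite width for networks with and without residual connections, when the activation is the identity. Closest to Theorem \ref{thm:main}, Epping et al.\ \cite{epping} find a non-oversmoothing phase for GCNs with a saturating activation, by linearizing the infinite-width covariance recursion. We are not aware of an earlier sharp threshold for GraphCON.

Zhang et al.\ \cite{stuart} observe that linearly coupled damped oscillators decay and should be expected to oversmooth. Zhu et al.\ \cite{zhu} study oversmoothing through perturbations of synchronous equilibria. Munigety \cite{munigety} discusses a trade-off between memory, gradient stability and expressivity in continuous-time oscillator networks.

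Several ideas below come from elsewhere. The order-to-chaos picture and its link with gradients are due to \cite{poole,schoenholz}. Mean-field studies of fully connected networks have shown that removing the mean of ReLU creates a chaotic phase governed by the factor $1-1/\pi$. There the mean is removed by normalization or data-dependent biases \cite{yang,luther}, or by anti-correlated weights \cite{singh}. We show that an oscillator removes a computable fraction of it. Splitting perturbations into graph modes goes back to \cite{pecora}, and our accounting of logarithmic gains and losses is in the spirit of stochastic persistence \cite{persist}.

\section{Examples}
Table \ref{tab} evaluates \eqref{eq:main} at hyperparameters used for GraphCON-GCN in \cite{graphcon}. On the $10\times10$ grid used there, a coordinate function has Rayleigh quotient $1-90/3555$. Hence $\lambda>0.97$, which is on the non-oversmoothing side.

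\begin{table}[h]
\centering
\caption{The threshold for $\Dt=1$ and weights \eqref{eq:w}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Setting in \cite{graphcon}&$\alpha$&$\gamma$&$\kappa$&Critical $\lambda$\\
\midrule
Grid&$0.5$&$1$&$0.106$&$0.945$\\
PPI&$0.242$&$1$&$0.208$&$0.890$\\
ZINC&$0.215$&$1.115$&$0.234$&$0.875$\\
MNIST&$1$&$0.76$&$-0.201$&none\\
\bottomrule
\end{tabular}
\end{table}

For large $k$-regular graphs, $\lambda\ge(1+2\sqrt{k-1})/(k+1)-o(1)$ by the Alon--Boppana bound \cite{nilli}. For $k\ge3$, almost all of them attain this value asymptotically \cite{friedman}. It is $0.833$ for $k=5$ and $0.782$ for $k=6$. So GraphCON can be tuned to protect every large connected regular graph of degree at most five, and almost no regular graph of any fixed higher degree.

\section{Conclusions}
At initialization, graph-coupled oscillators prevent oversmoothing when $1-\lambda^2$ is below the explicit number $\kappa<1/\pi$, and they fail to when it is above. The sign of the same number marks the onset of gradient explosion proved in Proposition \ref{prop:grad}.

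We have not treated trained weights, attention, zero damping, or the critical case $1-\lambda^2=\kappa$. The width $m_0$ depends on the graph. It remains open whether gradients also explode at generic inputs in the non-oversmoothing phase.

\newpage
\appendix
\begin{center}
{\bf Supplementary Material for:}\\
A Sharp Oversmoothing Threshold for Graph-Coupled Oscillator Networks
\end{center}

\section{Mathematical details for Section \ref{sec:3}}
Constants $c,C>0$ may change from line to line. They depend on the graph, on the wrapper and on the parameters indicated, but not on $m$ or the input.

\subsection{Notation and elementary estimates}
Tuples carry the root-sum-of-squares norm, and $D_n=\|\tilde Z^n\|$. Let $\cF_n$ be generated by $\Gamma^0,\dots,\Gamma^{n-1}$. The states $Z^n$ form a Markov chain. The companion matrix $\Phi$ of \eqref{eq:wrap} is invertible, since $\phi_d\ne0$. Fix $\varrho<1$ with $\|\Phi^k\|+|g_k|\le C\varrho^k$. Then $X^n$ equals $\sum_{0\le k<n}g_{n-k}U^k$ plus a linear combination of the matrices in $Z^0$ with coefficients $O(\varrho^n)$.

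Put $H^n=PX^nW^n$ and $M_n=\|\Gamma^n\|_{\rm op}/\sqrt m$. By the standard bound $\Pb(M_n>2+t)\le e^{-mt^2/2}$, every moment of $M_n$ is bounded uniformly in $m$. Define
\[
s_n=|\bar X^n|/N_n,\qquad\nu_n=\|P\tilde X^n\|/N_n,\qquad\text{so that }s_n^2+\nu_n^2=1,
\]
with $s_n=0$ and $\nu_n=1$ if $N_n=0$. Let $e^n=\bar X^n/|\bar X^n|$, or a fixed unit vector if $\bar X^n=0$, and let $B^n=e^n\Gamma^n/\sqrt m$. Then $\bar H^n=s_nB^n$. By rotation invariance the pairs $(B^n,M_n)$ are i.i.d., and $B^n$ is standard Gaussian. Extend this i.i.d.\ sequence to $n<0$. Since $\|U^n\|\le M_n$,
\begin{equation}\label{eq:size}
\|Z^n\|\le C(\varrho^n\|Z^0\|+T_n),\qquad T_n=\sum_{k\ge1}\varrho^kM_{n-k}.
\end{equation}
The sequence $T_n$ is stationary with $\E T_n\le C$, so $\|Z^n\|=O(n)$ almost surely. As $\sigma$ is $1$-Lipschitz and $1-s_n\le\nu_n$,
\begin{equation}\label{eq:lip}
|\bar U^n-\sigma(B^n)|\le2M_n\nu_n,\qquad D_{n+1}\le C(1+M_n/N_n)D_n .
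\end{equation}

\paragraph{Kinks.}
Let $K_n$ be the set of channels $l$ with $\max_i|\tilde H^n_{il}|\ge s_n|B^n_l|$. In every other channel, all nodes have pre-activations of the same sign as $B^n_l$. If $s_n\ge\frac12$ and $l\in K_n$, then $|B_l^n|\le2\sqrt{\nu_n}$ or $\max_i|\tilde H^n_{il}|>\sqrt{\nu_n}$. Given $\cF_n$, the entry $\tilde H^n_{il}$ is a centered Gaussian of variance at most $\nu_n^2/p_i$. Hence
\begin{equation}\label{eq:kink}
\Pb(l\in K_n\mid\cF_n)\le C\sqrt{\nu_n}.
\end{equation}

\paragraph{Modes.}
The $j$th mode is $\xi^n=\sum_ip_if_j(i)X_i^n$, with state $\Xi^n=(\xi^n,\dots,\xi^{n-d+1})$. With $\lambda_*=\lambda_j$ it satisfies
\begin{equation}\label{eq:mode}
\xi^{n+1}=\sum_{k=1}^d\phi_k\xi^{n+1-k}+\lambda_*1_{\{B^n>0\}}\odot(\xi^nW^n)\qquad\text{in all channels outside }K_n .
\end{equation}
Let $\xi^n$ be any adapted sequence in $\R^m$. If $\bar X^n\neq0$, write $\xi^n=\tau_n\bar X^n+z_ne_\perp^n$, with $z_n\ge0$ and $e_\perp^n$ a unit vector orthogonal to $e^n$. Otherwise let $e_\perp^n$ be any such unit vector. Set
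\[
A^n=\sigma(B^n)-\mu\one,\qquad A_\perp^n=1_{\{B^n>0\}}\odot(e_\perp^n\Gamma^n/\sqrt m).
\]
Given $\cF_n$, the pairs of entries of $A^n$ and $A_\perp^n$ are i.i.d.\ across channels. The two entries are centered and uncorrelated, with variances $\vs$ and $\frac12$. For $\bar X^n\ne0$,
\begin{equation}\label{eq:force}
1_{\{B^n>0\}}\odot(\xi^nW^n)=\tau_ns_n(\mu\one+A^n)+\frac{z_n}{N_n}A_\perp^n .
\end{equation}

\begin{lemma}\label{lem:anti}
Let $x\in\R^{dm}$, and let $\Pi$ be an orthogonal projection whose kernel has dimension at most one. Let $V$ have entries $\psi_l(\omega_l)$, where the $\omega_l$ are independent standard Gaussian vectors in $\R^k$ and the $\psi_l$ are positively homogeneous of degree one. Then $\Pb(|\Pi(x+V)|<t|\Pi x|)\le C_kt$ for all $t>0$.
\end{lemma}
\begin{proof}
We use the Carbery--Wright inequality \cite[Theorem 8]{cw}: for a polynomial $F\ge0$ of degree at most two and a log-concave probability measure in any dimension, $\Pb(F<t^2\E F)\le Ct$ with $C$ absolute.

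Work with Euclidean norms and condition on the directions of the $\omega_l$. Then $V_l=R_lu_l$, with $u$ fixed and $R_l$ independent $\chi_k$ variables, whose law is log-concave. If the kernel of $\Pi$ is spanned by the unit vector $w$, then
\[
|\Pi u|^2=\sum_{l<l'}(u_lw_{l'}-u_{l'}w_l)^2\le2\sum_lu_l^2\Pi_{ll}.
\]
The resulting inequality is trivial for $\Pi=I$. So $F=|\Pi(x+V)|^2$ satisfies
\[
\E F\ge|\Pi x+(\E R_1)\Pi u|^2+\tfrac12{\rm Var}(R_1)|\Pi u|^2\ge c_k|\Pi x|^2.\qedhere
\]
\end{proof}

Given $\cF_n$, the columns of $H^n$ are i.i.d.\ centered Gaussian vectors in $\R^v$. For any mode, the lemma with $x=\Phi\Xi^n$ and $\Pi=I$ therefore gives
\begin{equation}\label{eq:loss}
\Pb(|\Xi^{n+1}|<t|\Xi^n|\mid\cF_n)\le Ct .
\end{equation}
In particular a nonzero mode state stays nonzero. So if $PZ^0\ne0$, then almost surely $PZ^n\ne0$ for all $n$, and $N_n$ never vanishes at $d$ consecutive layers.

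\begin{lemma}\label{lem:N}
There is $c_1>0$ such that, if $PZ^0\ne0$, the layers with $N_n<c_1$ almost surely have upper density at most $C/m$.
\end{lemma}
\begin{proof}
Condition on $\cF_n$ with $N_n>0$. Some node has pre-activations of variance at least one, so $\E(\bar U^n_l)^2\ge\frac12\min_ip_i^2$. In law, $\bar U_l^n$ is a $\chi_v$ variable times an independent factor. Hence its variance is at least $c$, and its fourth moment is at most $C$. Write $\bar X^{n+1}=x+V$, where $V$ is the centered version of $\bar U^n$. Then $N_{n+1}^2\ge|V|^2-\langle V,x/|x|\rangle^2$, the last term being absent if $x=0$. Chebyshev's inequality gives $\Pb(N_{n+1}<c_1\mid\cF_n)\le C/m$. The claim follows from the strong law for martingales, because runs of layers with $N_n=0$ have length less than $d$.
\end{proof}

We cut the layers into blocks $\{iL,\dots,(i+1)L\}$. The next lemma turns growth on most blocks into growth overall.

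\begin{lemma}\label{lem:acc}
Let $\ell_n\ge0$ be $\cF_{n+1}$-measurable with $\E[\ell_n^4\mid\cF_n]\le C_1^2$, and let $\rho>0$. There is $t_0=t_0(\rho,C_1)\in(0,\frac12)$ such that, for $L\ge d/t_0$, the following holds almost surely. Let $Q_n>0$ satisfy $\log Q_{n+1}\ge\log Q_n-\ell_n$, and call block $i$ good if
\[
\log Q_{(i+1)L}-\log Q_{iL}\ge\rho L-\sum_{0\le k<d-1}\ell_{iL+k}.
\]
Then $\log Q_n\ge\rho n/2$ for every large $n$ at which at most a fraction $t_0$ of the completed blocks are not good.
\end{lemma}
\begin{proof}
By the strong law for martingales, $\sum_{k<n}\ell_k^2\le2C_1n$ for large $n$. Losses $\ell_k$ are charged on the blocks that are not good, on the first $d-1$ layers of the good ones, and on the last incomplete block. These are at most $3t_0n$ layers. By Cauchy--Schwarz,
\[
\log(Q_n/Q_0)\ge(1-t_0)\rho(n-L)-n\sqrt{6C_1t_0}.
\]
Take $t_0$ small.
\end{proof}

\subsection{Blocks of nearly constant layers}
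Fix $L$ and $R\ge1$. Take a deterministic state with $\|Z^0\|\le R$ and an adapted sequence $\xi^n$ with deterministic $\Xi^0$. Let $\Omega_n$ be the event that $\nu_k\le\ep$ for $0\le k<n$. A statement holds \emph{with high probability} (w.h.p.) on $\Omega_n$ if the probability that $\Omega_n$ occurs and the statement fails tends to zero as $\ep\to0$ and $m\to\infty$, uniformly in these data. We write $o(1)$ for a quantity whose norm is w.h.p.\ below any fixed positive number. Constants $c_R,C_R$ do not depend on $L$.

Let $E\subset\R^m$ be the span of $\one$, the rows of $Z^0$ and the components of $\Xi^0$. Its dimension is bounded. Let $I$ be the set of channels outside $K_0\cup\dots\cup K_{L-1}$.

\begin{lemma}\label{lem:orth}
Consider an orthonormal basis of $E$ together with the vectors $A^n/\sqrt\vs$ and $\sqrt2A_\perp^n$, $0\le n<L$. On $\Omega_L$, their Gram matrix is within $o(1)$ of the identity. This remains true after all entries outside $I$ are set to zero. Moreover, for $n\le L$,
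\begin{equation}\label{eq:base}
\bar X^n=\mu G\one+y^n+\sum_{0\le k<n}g_{n-k}A^k+o(1),\qquad y^n\in E,\quad|y^n|\le C_R\varrho^n .
\end{equation}
Hence $|\bar X^n|^2=q+O_R(\varrho^n)+o(1)$, and $|\bar X^n|^2\ge\vs-o(1)$ for $n\ge1$.
\end{lemma}
\begin{proof}
For $\cF_n$-measurable $x$ we have $\E[\langle x,A^n\rangle^2\mid\cF_n]\le|x|^2/m$, and likewise for $A_\perp^n$. Together with the law of large numbers, this proves the first claim.

By \eqref{eq:kink}, $\Pb(\Omega_L,\ l\notin I)\le CL\sqrt\ep$ for each channel $l$. So, on $\Omega_L$, the part of a deterministic unit vector outside $I$ has expected squared norm at most $CL\sqrt\ep$. For $A^n$ and $A_\perp^n$, Cauchy--Schwarz gives the bound $C(L\sqrt\ep)^{1/2}$. This proves the second claim. Formula \eqref{eq:base} follows from \eqref{eq:lip}.
\end{proof}

The next lemma is the key step. It assumes nothing about $\xi^n$ in the kink channels, so it applies however small the mode is compared with the others.

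\begin{lemma}[Expansion]\label{lem:exp}
Let $\lambda_*\in(-1,1]$ with $1-\lambda_*^2<\kappa$, and let $\xi^n$ satisfy \eqref{eq:mode}. There is $r>1$, independent of $R$ and $L$, such that for $L\ge2d$, w.h.p.\ on $\Omega_{L+1}$,
\[
z_L\ge c_Rr^L|\Xi^{d-1}|\quad\text{if }\lambda_*\ne1,\qquad\qquad z_L\ge c_Rr^L\,{\rm dist}(\Xi^{d-1},\R\bar Z^{d-1})\quad\text{if }\lambda_*=1 .
\]
\end{lemma}
\begin{proof}
Since $\lambda_*^2S>2q$, we can fix $J$, $\delta\in(0,1)$ and $r>1$ with
\begin{equation}\label{eq:r}
\frac{1-\delta}{1+\delta}\,\frac{\lambda_*^2}{2q}\sum_{k=1}^Jg_k^2r^{-2k}\ge1 .
\end{equation}
In the channels of $I$ we have $\bar U^k=s_k(\mu\one+A^k)$. By \eqref{eq:mode} and \eqref{eq:force}, in those channels $\xi^n-\tau_n\bar X^n$ is exactly a vector of $E$ plus
\[
\sum_{0\le k<n}g_{n-k}\Big[(\lambda_*\tau_k-\tau_n)s_kA^k+\lambda_*\frac{z_k}{N_k}A_\perp^k\Big].
\]
Discarding the other channels only decreases its norm, which is $z_n$. The Gram bound of Lemma \ref{lem:orth} holds for all coefficients at once. So w.h.p., for all $n\le L$,
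\begin{equation}\label{eq:star}
z_n^2\ge(1-\delta)\sum_{0\le k<n}g_{n-k}^2\Big[\vs s_k^2(\lambda_*\tau_k-\tau_n)^2+\frac{\lambda_*^2z_k^2}{2N_k^2}\Big].
\end{equation}
By the same lemma, w.h.p.\ $s_k\ge\frac12$ and $N_k\le C_R$ for $k\le L$, and $N_k^2\le(1+\delta)q$ for $k_0\le k\le L$. Here $k_0\ge2d$ depends only on $R$.

Let $z_*=\max_{0\le n\le2d}z_n$. Since $\phi_d\ne0$, there is $j\in\{2,\dots,d+1\}$ with $g_j\ne0$. The terms of \eqref{eq:star} with $n-k=1$ and $n-k=j$ give
\[
|\tau_{k+1}-\lambda_*\tau_k|\le Cz_*\quad(0\le k<2d),\qquad|\tau_{k+j}-\lambda_*\tau_k|\le Cz_*\quad(0\le k<d).
\]
Hence $|\lambda_*^j-\lambda_*|\,|\tau_k|\le Cz_*$ for $k<d$. If $\lambda_*\ne1$, then $0<|\lambda_*|<1$, and so $|\Xi^{d-1}|\le C_Rz_*$. If $\lambda_*=1$, the first family of inequalities gives $|\Xi^{d-1}-\tau_0\bar Z^{d-1}|\le C_Rz_*$.

It remains to show that $z_L\ge c_Rr^Lz_*$. By \eqref{eq:star}, $z_{n+1}\ge c_Rz_n$. So $z_n\ge c_Rr^nz_*$ for $2d\le n\le\min(L,k_0+J)$. By \eqref{eq:star} and \eqref{eq:r}, this inequality extends by induction to all larger $n\le L$, with the same constant.
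\end{proof}

\begin{lemma}[Contraction]\label{lem:con}
Assume $1-\lambda^2>\kappa$ and \eqref{eq:A}. There is $r\in(\varrho,1)$, independent of $R$ and $L$, with the following property. If $\|Z^0\|\le R$, $N_0\ge1/R$ and $D_0\le\ep$, then with probability tending to one as $\ep\to0$ and $m\to\infty$, uniformly in $Z^0$,
\[
N_n\ge c_R\quad\text{and}\quad D_n\le C_Rr^nD_0\qquad\text{for all }n\le L .
\]
\end{lemma}
\begin{proof}
W.h.p.\ $M_n\le3$ for $n\le L$. Suppose that $N_k\ge c_R:=\min(1/R,\sqrt\vs/2)$ for $k<n$. Then \eqref{eq:lip} gives $D_k\le C_R^kD_0$ for $k\le n$, and so $\nu_k\le C_{R,L}D_0$ for $k<n$. Lemma \ref{lem:orth}, with $n$ in place of $L$ and $C_{R,L}\ep$ in place of $\ep$, gives $N_n\ge c_R$ w.h.p. By induction, all these bounds hold up to layer $L$. We may assume that $D_0>0$.

Fix $j\ge2$ and let $\xi^n$ be the $j$th mode divided by $D_0$. Then $|\tau_n|+z_n\le C_{R,L}$. Entrywise,
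\[
|\sigma(H_i^n)-\sigma(\bar H^n)-1_{\{B^n>0\}}\tilde H_i^n|\le|\tilde H_i^n|\,1_{K_n}.
\]
By \eqref{eq:kink} and Cauchy--Schwarz, $\E[\|\tilde H^n1_{K_n}\|^2\mid\cF_n]\le C\nu_n^{9/4}$. So \eqref{eq:mode} holds in all channels up to an error of norm $o(1)$. It follows that
\begin{equation}\label{eq:xi}
\xi^n=x^n+\lambda_j\sum_{0\le k<n}g_{n-k}\Big[\tau_k(\mu\one+A^k)+\frac{z_k}{N_k}A_\perp^k\Big]+o(1),\qquad x^n\in E,\quad|x^n|\le C\varrho^n .
\end{equation}
Take the inner product with \eqref{eq:base} and divide by $|\bar X^n|^2$. This gives
\[
\tau_n=\lambda_j\sum_{0\le k<n}h_{n-k}\tau_k+O_R(\varrho^n)\big(1+\max_{k<n}|\tau_k|\big)+o(1).
\]
By \eqref{eq:A}, the Taylor coefficients of $1/(1-\lambda_j\hat h)$ are $O(r_0^n)$ for some $r_0<1$. Therefore
\[
|\tau_n|\le C_R\sum_{k\le n}r_0^{n-k}\varrho^k\big(1+\max_{k'<k}|\tau_{k'}|\big)+o(1).
\]
The discrete Gronwall inequality gives $\max_n|\tau_n|\le C_R$. Substituting this back gives $|\tau_n|\le C_Rr_1^n+o(1)$ for any fixed $r_1\in(\max(r_0,\varrho),1)$.

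Since $\lambda^2S<2q$, we can fix $\delta>0$ and $r\in(r_1,1)$ with
\[
\frac{\lambda^2}{2(1-\delta)q}\sum_kg_k^2r^{-2k}<1 .
\]
We have $N_k^2\ge(1-\delta)q$ for $k\ge k_0(R)$, and $z_k/N_k\le C_R$ for smaller $k$. Now \eqref{eq:xi}, Lemma \ref{lem:orth} and $z_k\le|\xi^k|$ give, w.h.p.,
\[
|\xi^n|^2\le C_Rr^{2n}+\frac{\lambda^2}{2(1-\delta)q}\sum_{0\le k<n}g_{n-k}^2|\xi^k|^2\qquad(n\le L).
\]
By induction $|\xi^n|\le C_Rr^n$. Summing the squares over $j\ge2$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:wrap}, conclusion (i)}\label{sm:i}
Choose a mode $j\ge2$ with $|\lambda_j|=\lambda$ and $\Xi^0\ne0$. As $\kappa<1$, we have $\lambda>0$ and thus $PZ^0\ne0$. Put $Q_n=|\Xi^n|$ and $\ell_n=\log^+(Q_n/Q_{n+1})$. By \eqref{eq:loss}, Lemma \ref{lem:acc} applies. Take $r$ from Lemma \ref{lem:exp}, $\rho=\frac12\log r$, and the corresponding $t_0$. We choose the remaining constants in the following order.

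First choose $R$ so that, for any $L$, the blocks that start with $\|Z^{iL}\|>R$ almost surely have upper density at most $t_0/4$. This is possible by \eqref{eq:size}, Markov's inequality and the ergodic theorem.

Next choose $L\ge d/t_0$ with $c_Rr^L\ge e^{\rho L}$. Since $|\Xi^L|\ge z_L$, every block on which the conclusion of Lemma \ref{lem:exp} holds is good.

Call a block unlucky if it starts with $\|Z^{iL}\|\le R$, has $\nu_n\le\ep$ throughout, and is not good. By the Markov property and Lemma \ref{lem:exp}, we can choose $\ep$ and $m_0$ so that each block is unlucky with conditional probability at most $t_0/4$. The unlucky blocks then almost surely have upper density at most $t_0/4$.

Now $Q_n\le\|Z^n\|=O(n)$. By Lemma \ref{lem:acc}, the blocks that are not good must have lower density at least $t_0$. Hence the blocks containing a layer with $\nu_n>\ep$ have lower density at least $t_0/2$, and such layers have lower density at least $t_0/(4L)$. After enlarging $m_0$, Lemma \ref{lem:N} shows that the layers with $\nu_n>\ep$ and $N_n\ge c_1$ have lower density at least $t_0/(8L)$. At these layers,
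\[
\|\tilde X^n\|\ge\|P\tilde X^n\|=\nu_nN_n\ge\ep c_1 .
\]
This proves (i). \qed

\subsection{Proof of Proposition \ref{prop:wrap}, conclusion (ii)}\label{sm:ii}
We first treat nearly constant inputs.

\begin{proposition}\label{prop:loc}
Assume $1-\lambda^2>\kappa$ and \eqref{eq:A}. There is $c>0$ such that for all $R\ge1$ and $\eta>0$ there are $\ep,C,m_0$ with the following property. If $m\ge m_0$, $\|Z^0\|\le R$, $N_0\ge1/R$ and $D_0\le\ep$, then with probability at least $1-\eta$,
\[
D_n+\nu_n\le Ce^{-cn}D_0\qquad\text{for all }n\ge0 .
\]
\end{proposition}
\begin{proof}
Fix $c=\frac14\log(1/r)$, with $r$ from Lemma \ref{lem:con}. The difficulty is that $N_n$ is occasionally very small. We control it by the stationary sequence $w^n=\sum_{k\ge1}g_k\sigma(B^{n-k})$.

\emph{Step 1: a negative moment.} Since $\Phi$ is invertible, for each $i\ge1$ there is $k_i\in(d(i-1),di]$ with $|g_{k_i}|\ge e^{-Ci}$. Fix a channel $l$ and condition on the signs of all $B_l^{-k}$. The first $i$ with $B_l^{-k_i}>0$ has distribution $2^{-i}$, and the conditional density of $w_l^0$ is then at most $e^{Ci}$. So
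\[
\Pb(|w_l^0|<t)\le\sum_i2^{-i}\min(1,2te^{Ci})\le Ct^{2\theta}
\]
for some $\theta>0$. By Jensen's inequality over the channels, $\E|w^0|^{-\theta}\le C$ for every $m$.

Put $\ell_n=\log(C_0(1+M_n/|w^n|))$. By \eqref{eq:lip}, we can take $C_0\ge1$ so that $N_n\ge|w^n|/2$ implies $D_{n+1}\le e^{\ell_n}D_n$. The sequence $\ell_n$ is stationary with $\E\ell_n^2\le C$.

\emph{Step 2: five likely events.} We use blocks of length $L$ starting at a layer $n_0$, which is chosen later. The maximal ergodic inequality says that the running averages of a nonnegative stationary sequence ever exceed $u$ with probability at most its mean divided by $u$. We arrange, in the order listed, that each of the following events has probability at least $1-\eta/5$. The constants in the first four do not depend on $n_0$.
\begin{enumerate}
\item For all $n$, $\sum_{0\le k<n}\ell_{n_0+k}^2\le C_1n$. This fixes $C_1$. Then fix $t\in(0,\frac18)$ with $\sqrt{C_1t}\le c/4$.
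\item For all $i$, at most $ti/2$ of the first $i$ blocks start with $\|Z^n\|>R'$ or $|w^n|<2/R'$. By \eqref{eq:size} and Step 1, this holds for a large $R'$ independent of $L$. Then fix $L$ so that the constant of Lemma \ref{lem:con} satisfies $\log C_{R'}\le cL/4$.
\item For all $i$, at most $ti/2$ of the first $i$ blocks satisfy the hypotheses of Lemma \ref{lem:con} with $(R',\ep_1)$ but violate its conclusion. For small $\ep_1$ and large $m_0$, these blocks are dominated by i.i.d.\ Bernoulli variables of arbitrarily small mean.
\item $M_n\le C_2e^{c|n|/4}$ for all $n\in\mathbb Z$, and $|w^n|\ge e^{-cn/4}/C_2$ for all $n\ge0$. This follows from Markov's inequality and a union bound.
\item The conclusion of Lemma \ref{lem:con}, with $R$, holds on layers $0,\dots,n_0$. This constrains $\ep$ and $m_0$ once $n_0$ is chosen.
\end{enumerate}
To choose $n_0$, suppose that event 4 occurs and that $\nu_k\le e^{-ck}$ for $k<n$. By \eqref{eq:lip} and $\varrho\le e^{-4c}$,
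\[
|\bar X^n-w^n|\le CR\varrho^n+C\sum_{k<0}\varrho^{n-k}M_k+C\sum_{0\le k<n}\varrho^{n-k}M_k\nu_k\le C(R+C_2)e^{-3cn/4}.
\]
Take $n_0$ so large that this forces $N_n\ge|\bar X^n|\ge|w^n|/2$ whenever $n\ge n_0$.

\emph{Step 3: induction.} On the five events we show that
\[
D_n\le C_3e^{-2cn}D_0,\qquad\nu_n\le C_4e^{-cn}D_0,\qquad N_n\ge|w^n|/2\ \text{ if }n\ge n_0 .
\]
The constants $C_3,C_4$ are determined by those above, and we take $\ep$ with $C_3\ep\le\ep_1$ and $C_4\ep\le1$. For $n<n_0$, use event 5. Let $n\ge n_0$ and assume the claims for earlier layers. The third claim follows from the choice of $n_0$.

Let $i$ be the number of completed blocks. By events 2 and 3, at least $(1-t)i$ of them multiply $D$ by at most $e^{-15cL/4}$. By event 1 and Cauchy--Schwarz, the others together multiply it by at most $e^{iL\sqrt{C_1t}}$, and the incomplete block by at most $e^{L\sqrt{C_1(i+1)}}$. Hence
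\[
D_n\le\exp\big(-3ciL+L\sqrt{C_1(i+1)}\big)D_{n_0}.
\]
With event 5, this gives the first claim. The second follows from $\nu_n\le D_n/N_n$ and event 4.
\end{proof}

We now pass to arbitrary inputs. If $PZ^0=0$, then $U^n=0$ for all $n$ and $\|Z^n\|\le C\varrho^n\|Z^0\|$. So assume $PZ^0\ne0$. Take $\ep,m_0$ from Proposition \ref{prop:loc} with $R=2$ and $\eta=\frac12$. Fix $m\ge m_0$, and let $\mathcal A$ be the set of states satisfying the hypotheses of that proposition. We claim that from any state with $\|Z\|\le R_1$ and $PZ\ne0$, the chain enters $\mathcal A$ with probability at least some $\varpi=\varpi(m,R_1)>0$.

Fix a large integer $k$ and then a small $t>0$. Let $F^n$ be an $\cF_n$-measurable matrix in a fixed bounded set. The event $\|\Gamma^n/\sqrt m-F^n\|_{\rm op}\le t^{k+1}$ has conditional probability bounded below, and on it
\[
U^n=\sigma(PX^nF^n/N_n)+O(t^{k+1}),
\]
with $U^n=0$ if $N_n=0$. So it suffices to steer the chain into $\mathcal A$ in a bounded number of such steps.

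First use $F^n=0$ until $\|Z^n\|\le Ct^{k+1}$ and $N_n>0$. Some column $l$ of $PX^n/N_n$ has $p$-weighted norm at least one. Its positive or its negative part therefore has $p$-weighted mean at least $c$. Divide this part by its mean to obtain $u\ge0$ with $\sum_ip_iu_i=1$. Let $F^n$ have a suitable constant row $l$ and zeros elsewhere, so that $X^{n+1}=t^k(u\one+O(t))$.

For $j=1,\dots,k$, now use $F^{n+j}=t^{k-j}\|P^ju\one\|\,I$. Since $P^ju\ge0$ and $\|P^ju\one\|\ge1$, induction gives
\[
X^{n+j+1}=t^{k-j}\big(P^ju\one+O_k(t)\big).
\]
The final state is $(P^ku\one,0,\dots,0)+O_k(t)$. As $k\to\infty$, $P^ku$ tends to the constant vector $f_1$, uniformly in $u$. So this state lies in $\mathcal A$, and the claim follows.

Let $\mathcal O$ be the event
\begin{equation}\label{eq:O}
\limsup_{n\to\infty}\frac1n\log(D_n+\nu_n)\le-c .
\end{equation}
We have shown that $\Pb(\mathcal O\mid\cF_n)\ge\varpi/2$ whenever $\|Z^n\|\le R_1$. For large $R_1$ this happens infinitely often almost surely, by \eqref{eq:size}. L\'evy's zero--one law gives $\Pb(\mathcal O)=1$, which proves (ii). \qed

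\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}\label{sm:thm}
Write $\phi=2-a-b$ and $\beta=1-a$. By \eqref{eq:ab}, $|\beta|<1$ and $0\le\phi<1+\beta$, so $1-\phi\zeta+\beta\zeta^2$ has no zero in the closed unit disc. We have $g_k=(u_1^k-u_2^k)/(u_1-u_2)$ with $u_1+u_2=\phi$ and $u_1u_2=\beta$, taking the limit if $u_1=u_2$. Summing geometric series gives
\[
\hat g(\zeta)=\frac\zeta{1-\phi\zeta+\beta\zeta^2},\qquad\hat g_2(\zeta):=\sum_kg_k^2\zeta^k=\frac{\zeta(1+\beta\zeta)}{(1-\beta\zeta)\big((1+\beta\zeta)^2-\phi^2\zeta\big)} .
\]
Thus $G=1/b$ and $S=(2-a)/(ab(4-2a-b))$. Hence $1-G^2/S=2/(2-a)-2a/b$, which is \eqref{eq:main}.

By Proposition \ref{prop:wrap}, it remains to verify \eqref{eq:A}. Let $\zeta=e^{i\vartheta}$ with $0\le\vartheta\le\pi$. Direct computation gives
\begin{align}
{\rm Im}\,\frac1{\hat g}&=-(1-\beta)\sin\vartheta,\qquad\quad{\rm Im}\,\frac1{\hat g_2}=-\Big(1+\beta^2-\frac{2\beta\phi^2}{|1+\beta\zeta|^2}\Big)\sin\vartheta,\notag\\
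\frac1{|\hat g|^2}-\frac1{G^2}&=2(1-\cos\vartheta)\big[\phi(1+\beta)-2\beta(1+\cos\vartheta)\big].\label{eq:mod}
\end{align}
We claim that $|\hat h(\zeta)|\le1$ whenever $\hat h(\zeta)=(\mu^2G\hat g+\vs\hat g_2)/q$ is real. As $|\hat g_2|\le S$, it suffices to show $|\hat g|\le G$. For $\vartheta\in\{0,\pi\}$ this follows from \eqref{eq:mod}. Otherwise ${\rm Im}\,\hat g>0$, so we must have ${\rm Im}\,\hat g_2<0$. Then
\[
2\beta(1+\cos\vartheta)\le|1+\beta\zeta|^2<\frac{2\beta\phi^2}{1+\beta^2}\le\phi^2\le\phi(1+\beta),
\]
and \eqref{eq:mod} gives $|\hat g|\le G$ again.

By conjugation, the claim holds on the whole unit circle. So $1-t\hat h$ has no zero on the circle for any $t\in(-1,1)$. By the argument principle, its number of zeros in the disc does not depend on $t$, and it is zero at $t=0$. This proves \eqref{eq:A} and the theorem.

For part (a) of the corollary, $\kappa<1/\pi$ because $G\ne0$, and $\kappa\to1/\pi$ as $a\to0$ with $b$ fixed. For (b), the hypothesis is $b\le a(2-a)$, which is equivalent to $\kappa\le0$. The restriction $\Dt<\min(\alpha/\gamma,1/\alpha)$ means $b<a<1$, which implies it. For (c), $g\ge0$ gives $G^2\ge S$ and so $\kappa\le0$. It also gives $h\ge0$, so $|\hat h|\le1$ on the disc and \eqref{eq:A} holds. \qed

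\subsection{Proof of Proposition \ref{prop:grad}}\label{sm:grad}
Under \eqref{eq:ab}, $\kappa>0$ forces $a\ne1$, so $d=2$. In both cases of the proposition, $\nu_n$ almost surely decays exponentially. In the second case this is \eqref{eq:O}. In the first, the trajectory does not depend on the graph, so we may apply \eqref{eq:O} on a complete graph, where $\lambda=0$.

By \eqref{eq:kink} and the conditional Borel--Cantelli lemma, $K_n$ is empty for all large $n$. It therefore suffices to fix $n_0$ and to prove the claim on the event that $K_n=\emptyset$ for all $n\ge n_0$.

Let $\Xi^{n_0}$ be an $\cF_{n_0}$-measurable unit vector orthogonal to $\bar Z^{n_0}$. Let $\xi^n$ evolve from it by \eqref{eq:mode} in all channels, with $\lambda_*=1$. On our event, the vector equal to $\Xi^n$ at every node solves the tangent equation of the network. Let $Q_n=|\Xi^n\wedge\bar Z^n|$ be the area spanned by $\Xi^n$ and $\bar Z^n$. If $K_n=\emptyset$, then by \eqref{eq:force},
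\[
\bar Z^{n+1}=\Phi\bar Z^n+(s_n\sigma(B^n),0),\qquad\Xi^{n+1}-\tau_n\bar Z^{n+1}=x+\Big(\frac{z_n}{N_n}A_\perp^n,0\Big),
\]
where $x=\Phi(\Xi^n-\tau_n\bar Z^n)$ satisfies $|x\wedge\Phi\bar Z^n|\ge cQ_n$. We apply Lemma \ref{lem:anti} twice to the right-hand sides. First we add $s_n\sigma(B^n)$, projecting orthogonally to $x$. Then, given $B^n$, we add the multiple of $A_\perp^n$, projecting orthogonally to the first right-hand side. This yields
\[
\Pb(K_n=\emptyset,\ Q_{n+1}<t^2Q_n\mid\cF_n)\le Ct .
\]
So Lemma \ref{lem:acc} applies from layer $n_0$ on, with $\ell_n=1_{\{K_n=\emptyset,\,Q_n>0\}}\log^+(Q_n/Q_{n+1})$.

Consider a block, relabeled to start at layer $0$, with $\|Z^0\|\le R$ and $\nu_n\le\ep$ throughout. By Lemma \ref{lem:orth}, w.h.p.\ $Q_L\ge z_L|\bar X^L|\ge cz_L$ and $|\bar Z^{d-1}|\le C_R$. Lemma \ref{lem:exp} then gives $Q_L\ge c_Rr^LQ_{d-1}$ w.h.p. Choose $\rho,t_0,R,L,\ep,m_0$ as in {\bf SM} \ref{sm:i}. Since $\nu_n\to0$, the blocks that are not good have upper density at most $t_0/2$. Hence $Q_n\ge e^{\rho n/2}$ for large $n$.

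Since $|\bar Z^n|=O(n)$, it follows that $|\Xi^n|\ge e^{\rho n/3}$ for large $n$. This bounds from below the norm of the Jacobian from layer $n_0$ to layer $n$. Finally $J_{n_0}$ is invertible, because each layer Jacobian is a block companion matrix with last block $\phi_2I$. The proposition follows. \qed

\subsection{Proof of Proposition \ref{prop:iid}}\label{sm:iid}
Here $\phi=\beta=1-\alpha\in(0,\frac13]$, $G=1$ and $q\ge\frac12$. The forcing $U^n$ is $t_n:=N_n/\sqrt q$ times the forcing given by \eqref{eq:w}. We keep the scale-invariant definitions of $s_n,\nu_n,K_n,A^n,A_\perp^n$. Then \eqref{eq:kink}, \eqref{eq:mode}, \eqref{eq:loss} and the Gram bounds of Lemma \ref{lem:orth} are unchanged. By homogeneity, we may assume that a block starts with $\|Z^0\|=1$. Steps 1 and 2 hold w.h.p.\ on $\Omega_{L+1}$.

\emph{Step 1: the features grow slowly.} We have $M_n\le3$ and $t_n\le C_L$ for $n\le L$. Put $t_n=0$ for $n<0$. Define a seminorm on bounded sequences by
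\[
[u]^2=\frac1q\Big(\mu^2\Big(\sum_kg_ku_k\Big)^2+\vs\sum_kg_k^2u_k^2\Big).
\]
Since $\bar U^k=t_k(\mu\one+A^k)+o(1)$, the Gram bounds give $t_n=[(t_{n-k})_{k\ge1}]+O(\varrho^n)+o(1)$. The constant sequence $1$ has seminorm one. So the increments $\Delta_n=t_n-t_{n-1}$, $0\le n\le L$, satisfy
\[
|\Delta_n|\le[(t_{n-k}-t_{n-1})_{k\ge1}]+O(\varrho^n)+o(1).
\]
The difference $t_{n-1}-t_{n-k}$ is a sum of $k-1$ increments. The sequence $\sum_kg_k(t_{n-k}-t_{n-1})$ is obtained from $\Delta$ by the filter $(\hat g(\zeta)-\zeta)/(1-\zeta)=\beta\zeta\hat g(\zeta)$. Taking $\ell^2$ norms in $n$, we get $\|\Delta\|_2\le\Lambda\|\Delta\|_2+C$, where
\[
q\Lambda^2=\mu^2\beta^2\max_{|\zeta|=1}|\hat g|^2+\vs\sum_{j\ge1}j^2g_{j+1}^2 .
\]
Minimizing \eqref{eq:mod} over $\cos\vartheta$ gives $|\hat g|^{-2}\ge(1-\beta)^2(1-\beta/4)$, so $\beta^2|\hat g|^2\le\frac3{11}$. Also $g_2=\beta$ and $g_3=-\beta(1-\beta)$, and the formula for $g_k$ gives $g_{j+1}^2\le\beta^j/(1-\beta/4)$. Hence
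\[
\sum_{j\ge1}j^2g_{j+1}^2\le\frac19+\frac{16}{81}+\frac{12}{11}\sum_{j\ge3}\frac{j^2}{3^j}=\frac19+\frac{16}{81}+\frac{26}{33}<1.1 .
\]
Thus $q\Lambda^2<0.42<q$, and so $\|\Delta\|_2\le C$. Therefore $t_n\le C\sqrt L$ and $\|Z^L\|\le C\sqrt L$.

\emph{Step 2: the mode grows exponentially.} Take a mode $j\ge2$ with $|\lambda_j|=\lambda$ and nonzero state. Inequality \eqref{eq:star} holds with $s_k$ replaced by $t_ks_k$ and $N_k^2$ replaced by $q$. In the channels of $I$, the coefficient of $A^k$ in $\bar X^{k+1}$ is $t_ks_k$, so $t_{k+1}\ge ct_k$. The proof of Lemma \ref{lem:exp} now gives $t_k|\tau_k|\le Cz_*$ for $k<d$, and hence $|\xi^k|\le Cz_*$. The induction at the end of that proof gives $|\Xi^L|\ge cr^L|\Xi^{d-1}|$.

\emph{Step 3: conclusion.} Apply Lemma \ref{lem:acc} to $Q_n=|\Xi^n|/\|Z^n\|\le1$, with $\rho=\frac12\log r$ and
\[
\ell_n=\log^+\big(|\Xi^n|/|\Xi^{n+1}|\big)+\log\big(C(1+M_n)\big).
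\]
Choose $L\ge d/t_0$ with $cr^L/(C\sqrt L)\ge e^{\rho L}$. Every block on which Steps 1 and 2 hold is then good. As in {\bf SM} \ref{sm:i}, for suitable $\ep$ and $m_0$ the layers with $\nu_n>\ep$ have lower density at least $t_0/(4L)$. By the proof of Lemma \ref{lem:N}, the layers with $N_n=0$ have upper density at most $C/m$, which we make smaller than $t_0/(8L)$. At a layer with $\nu_n>\ep$ and $N_n>0$, we have $\|\tilde X^n\|>\ep N_n\ge\ep|\bar X^n|$. Hence $\cE(X^n)\ge c\|X^n\|^2>0$. \qed

\end{document}
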